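# Non-Monotone DR-Submodular Maximization Beyond $1/e$ Inside One Feasible Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a nonnegative, non-monotone DR-submodular function over a compact convex down-closed set $\mathcal K\subseteq[0,1]^d$ when the gradient queries must be *jointly* feasible: the coordinatewise maximum of all queries and the output must lie in $\mathcal K$. This describes resources that must be bought before they are tested and cannot be returned. Measured continuous greedy meets the requirement with coefficient $1/e$. The published algorithms above $1/e$ do not meet it, including the $0.4013$-approximation of Aggarwal and Lu (2026a), whose queries are feasible one at a time. We give a deterministic, jointly feasible algorithm with coefficient $0.415$, so the coefficient is larger although the query model is stricter. The algorithm returns value at least $(0.415-\varepsilon)\mathrm{OPT}$ after $O(d^2/\varepsilon^2)$ gradient queries and needs no smoothness or gradient bound. It builds two paths from the same purchases, lets their gradients choose each purchase together, and runs double greedy between their endpoints. We also show that no deterministic jointly feasible algorithm exceeds $1/2$, even in dimension two with any number of queries.

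## 1 Introduction

Diminishing-returns (DR) submodular functions describe allocation problems in which each resource becomes less useful as more resources are used (Bian et al., 2017). In the non-monotone case a resource can also do harm. The feasible set is down-closed if any part of a feasible allocation is feasible, as with budgets and packing constraints.

The known approximation coefficients depend on where the objective may be queried. With queries anywhere in the cube, Aggarwal and Lu (2026b) obtain $4/9$ and Aggarwal and Du (2026) obtain $2\sqrt3-3$. Chen et al. (2026) characterize the optimal coefficient $\chi\in[0.4641,0.4705]$ in that model. When every query must be feasible, the best published coefficient is, to our knowledge, the $0.4013$ of Aggarwal and Lu (2026a). Their comparison inequality at a state $x\in\mathcal K$ uses only gradients in the box $[0,x]$. The state moves, however, so a run visits many boxes.

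We ask how much can be achieved if the *whole run* must stay in one feasible box, which the algorithm may enlarge as it learns. We show that one box suffices to exceed both $1/e$ and $0.4013$. For every $N\ge1000$, our algorithm makes $O(N+d\log N)$ gradient queries and returns a point $y$ with

$$f(y)\ \ge\ 0.415\max_{o\in\mathcal K}f(o)-\frac{6\sqrt d\,B}{N},\tag{1.1}$$

where $B$ bounds the gradient norm on $\mathcal K$. All queries and the output lie below a single point of $\mathcal K$. We do not determine the optimal coefficient in this model.

**Why joint feasibility matters.** The motivation for feasible queries is that a query runs the system at an allocation. To run it, one must first have the resources. If these are equipment or installed capacity, the money spent on one experiment is not available for the next. Under a budget $\sum_ix_i\le k$, ten feasible experiments on disjoint resources can cost $10k$. What must fit in the budget is the coordinatewise maximum of all experiments. Resources already bought may be left idle, so any smaller allocation can be tested at no further cost.

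**Why one box is harder than many.** The algorithms of Ene and Nguyen (2016) and Buchbinder and Feldman (2019, 2024) examine several feasible points, each of which may exhaust the budget. The same holds for the successive states of Aggarwal and Lu (2026a). With one box, every exploratory step permanently reduces the remaining options. It is also not enough to let measured continuous greedy buy the box and then search it. That box may contain nothing better than about $\mathrm{OPT}/e$ (Example 5.5).

**What the analysis needs.** The algorithm buys $v_t/N$ in step $t$, where $v_t\in\mathcal K$. We need a lower bound on the final value of the form

$$\alpha f(o)-\frac1N\sum_{t=1}^N\langle W_t,o-v_t\rangle\qquad(o\in\mathcal K).$$

The vector $W_t$ may depend on $v_t$, but it may use only gradients at points bought before step $t$. We can then choose $v_t$ to make the $t$-th inner product nearly nonpositive for every $o$. Because past purchases cannot be revised, the bound must hold for arbitrary sequences $v_1,\dots,v_N$.

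**How the coefficient $0.415$ is obtained.** The purchases drive an upper path, which makes measured greedy steps, and a lower path, which ignores coordinates bought at a high rate. Double greedy between their endpoints $L$ and $U$ earns a weighted average of $f(L)$, $f(U)$ and the best value in $[L,U]$. Proposition 4.3 bounds $f(U)$, and Proposition 4.4 bounds the other two terms together.

Each bound weakens when a harmful coordinate becomes large on its path, but the two weaken on different coordinates. A coordinate bought at full rate is the worst case for the upper path and never enters the lower one. A coordinate bought at an intermediate rate enters the lower path but leaves slack in the upper bound. A reserve rule keeps a coordinate from playing the first role early and the second role late.

**Contributions.**

1. Theorem 4.5 proves a comparison with coefficient $0.415$ for every sequence of purchases.
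2. Algorithm 1 is deterministic and jointly feasible and satisfies (1.1) (Theorem 5.3). Corollary 5.4 gives the purely multiplicative guarantee.
3. Proposition 5.6 shows that joint feasibility is a real restriction. In dimension two it limits deterministic algorithms to $1/2$, whereas enough individually feasible queries give any coefficient below $1$.

| Queries | Reference | Coefficient |
|---|---|---|
| Anywhere in $[0,1]^d$ | Aggarwal and Lu (2026b) | $4/9$ |
| | Aggarwal and Du (2026) | $2\sqrt3-3$ |
| | Chen et al. (2026) | $\chi$ (optimal) |
| Each in $\mathcal K$ | Buchbinder and Feldman (2024) | $0.401$ |
| | Aggarwal and Lu (2026a) | $0.4013$ |
| All below one point of $\mathcal K$ | Feldman et al. (2011); Bian et al. (2017) | $1/e$ |
| | This work | $\mathbf{0.415}$ |

*Table 1: Offline coefficients, up to an arbitrarily small error. Each query model is stricter than the one above it.*

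## 2 Related work

**Greedy paths and box maximization.** Measured continuous greedy is due to Feldman et al. (2011), and Bian et al. (2017) adapted it to DR-submodular functions. Our upper path uses its update with a different choice of direction. Ene and Nguyen (2016) introduced the idea of running double greedy in a box when the greedy direction is concentrated. The delayed paths of Buchbinder and Feldman (2019, 2024) and Aggarwal and Lu (2026a) slow down the coordinates on which a guiding point is large. Our lower path follows that idea, but it has no guiding point available and uses the purchase rate instead.

**Double greedy.** Our last step is the bisection form (Niazadeh et al., 2020) of double greedy (Buchbinder et al., 2015). Its analysis with unequal weights on the two endpoints is known (Mualem and Feldman, 2022; Qi, 2022; Buchbinder and Feldman, 2024). We include a proof of the case we need.

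**Restrictions on queries.** Pedramfar and Aggarwal (2026) determine the optimal coefficients for monotone objectives with individually feasible queries. The closest model to ours that we know is stochastic probing, where the set of all probed elements must satisfy a constraint (Gupta and Nagarajan, 2013). There the uncertainty has a known distribution, whereas here the objective is arbitrary and unknown.

## 3 Problem and query model

The set $\mathcal K\subseteq[0,1]^d$ is nonempty, compact, convex and down-closed, and linear functions can be maximized over it. The objective $f:[0,1]^d\to\mathbb R_{\ge0}$ is continuously differentiable and DR-submodular, meaning that $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. We write $\odot$ for the coordinatewise product, $y\oplus o=y+(\mathbf 1-y)\odot o$, and $\mathrm{OPT}=\max_{\mathcal K}f$. Scalar functions act on vectors coordinatewise.

A query at $z$ returns the full gradient $\nabla f(z)$, including the coordinates with $z_i=0$. An algorithm is **jointly feasible** if, on every instance, the coordinatewise maximum of its queries and its output lies in $\mathcal K$.

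Errors are measured by

$$\Lambda=\max_{y\in\mathcal K}\sum_ic_i\,|\partial_if(y)|,\qquad c_i=\max_{x\in\mathcal K}x_i.$$

If $\|\nabla f\|_2\le B$ on $\mathcal K$, then $\Lambda\le\sqrt d\,B$. The algorithm does not need to know $\Lambda$. Throughout, $N\ge1000$ is an integer and $\delta=1/N$.

The function $f$ is concave on every segment with comparable endpoints (Bian et al., 2017). In particular,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle\qquad\text{if }x\le y\text{ or }y\le x.\tag{3.1}$$

We use two further standard facts. The first is a continuous form of the sampling lemma of Feige et al. (2011) and Buchbinder et al. (2014).

**Lemma 3.1.** *For points $o,y^1,\dots,y^n\in[0,1]^d$ and weights $\lambda_j>0$,*

$$\sum_j\lambda_jf(y^j\oplus o)\ \ge\ f(o)\,\min_i\sum_j\lambda_j(1-y^j_i).$$

*Proof.* Assume $\sum_j\lambda_j=1$, put $\bar y=\sum_j\lambda_jy^j$, and relabel so that $\bar y_1\ge\dots\ge\bar y_d\ge\bar y_{d+1}:=0$. The function $F(y)=f(y\oplus o)$ is nonnegative and DR-submodular. Let $F_i=F(e_1+\dots+e_i)$, so that $F_0=f(o)$.

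Raise the coordinates from $0$ to a point $y$ in order. Step $i$ gains at least as much as it would if the earlier coordinates were $1$. By concavity in coordinate $i$, this is at least $y_i(F_i-F_{i-1})$. Thus $F(y)\ge F_0+\sum_iy_i(F_i-F_{i-1})$. Averaging gives

$$\sum_j\lambda_jF(y^j)\ge(1-\bar y_1)F_0+\sum_{i=1}^d(\bar y_i-\bar y_{i+1})F_i\ge(1-\bar y_1)f(o).\qquad\blacksquare$$

The second fact controls discretization without a smoothness assumption.

**Lemma 3.2.** *Let $0=y_0\le\dots\le y_N\in\mathcal K$ with $y_t-y_{t-1}\le\delta c$, and define $\epsilon_t$ by*

$$f(y_t)=f(y_{t-1})+\langle\nabla f(y_{t-1}),y_t-y_{t-1}\rangle-\epsilon_t.$$

*Then $\epsilon_t\ge0$ and $\sum_t\epsilon_t\le2\delta\Lambda$.*

*Proof.* Applying (3.1) in both directions gives

$$0\le\epsilon_t\le\langle\nabla f(y_{t-1})-\nabla f(y_t),\,y_t-y_{t-1}\rangle\le\delta\langle\nabla f(y_{t-1})-\nabla f(y_t),c\rangle.$$

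The right side telescopes to $\delta\langle\nabla f(0)-\nabla f(y_N),c\rangle\le2\delta\Lambda$. ∎

## 4 A two-path comparison with coefficient 0.415

In this section $v_1,\dots,v_N\in\mathcal K$ are arbitrary.

### 4.1 The two paths

Let $\theta=\ln(16/7)=0.826678\ldots$. For $v\in[0,\theta]$ define

$$\psi(v)=\frac{16e^{-v}-7}{9-7v},\qquad w(v)=v\,\psi(v).$$

Then $\psi\ge0$ and $\psi(\theta)=0$. We also have

$$9\psi(v)-7w(v)=16e^{-v}-7,\qquad \psi(v)+w(v)\le1,\tag{4.1}$$

where the inequality simplifies to $(1+v)e^{-v}\le1$.

Starting from $r_0=L_0=U_0=0$, set

$$\begin{aligned}
\hat v_t&=\min\{\theta\mathbf 1,\ r_{t-1}+v_t\},& r_t&=r_{t-1}+v_t-\hat v_t,\\
L_t&=L_{t-1}+\delta\,\psi(\hat v_t)\odot v_t,& U_t&=U_{t-1}+\delta\,(\mathbf 1-U_{t-1})\odot v_t.
\end{aligned}\tag{4.2}$$

The *reserve* $r_t\ge0$ stores purchases made above rate $\theta$. While its reserve lasts, a coordinate has effective rate $\hat v_t=\theta$ and does not grow on the lower path. In each coordinate either $\psi(\hat v_t)=0$ or $v_t\le\hat v_t$, so

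$$L_t-L_{t-1}\le\delta\,w(\hat v_t).\tag{4.3}$$

Both paths are nondecreasing, and $L_t,U_t\le\delta\sum_{s\le t}v_s\in\mathcal K$. We write

$$L=L_N,\qquad U=U_N,\qquad P=\delta\sum_t\psi(\hat v_t),\qquad \omega_t=(1-\delta)^{N-t}.$$

The function $\psi$ is chosen so that the following lemma holds.

**Lemma 4.1.** *$0\le9(\mathbf 1-P-L)\le16(U-L)$. In particular, $L\le U$.*

*Proof.* By (4.3) and (4.1), $P+L\le\mathbf 1$. The same two displays and Jensen's inequality give

$$9P-7L\ \ge\ \delta\sum_t\bigl(16e^{-\hat v_t}-7\cdot\mathbf 1\bigr)\ \ge\ 16\,e^{-\delta\sum_t\hat v_t}-7\cdot\mathbf 1.$$

Moreover, $\sum_t\hat v_t\le\sum_tv_t$ and $\mathbf 1-U=\prod_t(\mathbf 1-\delta v_t)\le e^{-\delta\sum_tv_t}$. Hence $9P-7L\ge9\cdot\mathbf 1-16U$, which is the second inequality. ∎

The next lemma says that no coordinate can be too large on both paths.

**Lemma 4.2.** *For every coordinate $i$,*

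$$\frac9{50}\,(1-L_i)+\frac{32}{50}\,\delta\sum_{t=1}^N\omega_t\,(1-U_{t-1,i})\ \ge\ 0.415.$$

The proof is in Appendix A. A coordinate bought at rate $1$ in every step gives $(9+32/e)/50=0.41544\ldots$ as $N\to\infty$, so the constant is almost sharp for these paths.

### 4.2 A comparison for each path

Define

$$a_t=\psi(\hat v_t)\odot\nabla f(L_{t-1}),\qquad b_t=(\mathbf 1-U_{t-1})\odot\nabla f(U_{t-1}).$$

The first comparison is the measured greedy bound with its linear terms retained.

**Proposition 4.3.** *For every $o\in\mathcal K$,*

$$f(U)\ \ge\ \delta\sum_t\omega_t\bigl[f(U_{t-1}\oplus o)-\langle b_t,o-v_t\rangle\bigr]-2\delta\Lambda.$$

*Proof.* By (3.1), $\langle b_t,o\rangle\ge f(U_{t-1}\oplus o)-f(U_{t-1})$. By Lemma 3.2, $f(U_t)=f(U_{t-1})+\delta\langle b_t,v_t\rangle-\epsilon_t$. Together these give

$$f(U_t)-(1-\delta)f(U_{t-1})\ge\delta f(U_{t-1}\oplus o)-\delta\langle b_t,o-v_t\rangle-\epsilon_t.$$

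Multiply by $\omega_t\le1$ and sum over $t$. The left side becomes $f(U)-(1-\delta)^Nf(0)\le f(U)$. ∎

The second comparison splits the move from $L$ to $L\oplus o$ into two parts. The gradients on the lower path bound the gain from one part. The other part fits inside $[L,U]$ after scaling by $9/16$.

**Proposition 4.4.** *For every $o\in\mathcal K$ there is a point $H\in[L,U]$ with*

$$16f(H)+2f(L)\ \ge\ 9\Bigl[f(L\oplus o)-\delta\sum_t\langle a_t,o-v_t\rangle-2\delta\Lambda\Bigr].$$

*Proof.* Put

$$Q=L+(\mathbf 1-P-L)\odot o,\qquad H=\tfrac9{16}Q+\tfrac7{16}L.$$

Lemma 4.1 gives $Q\ge L$ and $H\in[L,U]$. Concavity on the segment from $L$ to $Q$ gives

$$16f(H)-7f(L)\ge9f(Q).\tag{4.4}$$

Next, $L\oplus o=Q+P\odot o$, and $\nabla f(Q)\le\nabla f(L_{t-1})$ for every $t$. By (3.1),

$$f(L\oplus o)-f(Q)\le\delta\sum_t\langle\nabla f(Q),\psi(\hat v_t)\odot o\rangle\le\delta\sum_t\langle a_t,o\rangle.\tag{4.5}$$

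Finally, Lemma 3.2 for the lower path and $f(0)\ge0$ give

$$f(L)\ge\delta\sum_t\langle a_t,v_t\rangle-2\delta\Lambda.\tag{4.6}$$

Substitute (4.5) into (4.4) and add nine times (4.6). ∎

### 4.3 The combined inequality

**Theorem 4.5 (Two-path comparison).** *Let*

$$W_t=\tfrac9{50}\,a_t+\tfrac{32}{50}\,\omega_tb_t.\tag{4.7}$$

*For every $o\in\mathcal K$ there is a point $H\in[L,U]$ with*

$$\frac{f(L)+8f(H)+16f(U)}{25}\ \ge\ 0.415\,f(o)-\delta\sum_t\langle W_t,o-v_t\rangle-2\delta\Lambda.$$

*Proof.* Add $32$ times Proposition 4.3 to Proposition 4.4 and divide by $50$. The left side and the linear terms are as stated, and the error is $\frac{41}{50}\cdot2\delta\Lambda$. The remaining terms on the right are

$$\frac9{50}f(L\oplus o)+\frac{32}{50}\,\delta\sum_t\omega_tf(U_{t-1}\oplus o).$$

Apply Lemma 3.1 once, to all $N+1$ points $L,U_0,\dots,U_{N-1}$. By Lemma 4.2, these terms sum to at least $0.415f(o)$. ∎

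The joint application of Lemma 3.1 is what gains over $1/e$. Applying it to each path separately would charge each path for its own worst coordinate.

## 5 The algorithm and its guarantees

Two tasks remain. We must choose $v_t$ so that the linear terms in Theorem 4.5 are small, and we must attain its left side without knowing $H$.

### 5.1 The purchase step, the box step and the algorithm

Once $\nabla f(L_{t-1})$ and $\nabla f(U_{t-1})$ are known, (4.7) is an explicit function of the next purchase $v$:

$$W_t(v)=\tfrac9{50}\,\psi\bigl(\min\{\theta\mathbf 1,r_{t-1}+v\}\bigr)\odot\nabla f(L_{t-1})+\tfrac{32}{50}\,\omega_tb_t.$$

**Lemma 5.1 (Purchase step).** *Using $N^2$ linear maximizations over $\mathcal K$ and no further query to $f$, one can find $v_t\in\mathcal K$ with $\langle W_t(v_t),o-v_t\rangle\le2\delta\Lambda$ for all $o\in\mathcal K$.*

**Lemma 5.2 (Box step).** *Let $0\le L\le U\in\mathcal K$. Using at most $2d(1+\lceil\log_2N\rceil)$ gradient queries in $[L,U]$, one can find $y\in[L,U]$ such that*

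$$f(y)\ge\frac{f(L)+8f(H)+16f(U)}{25}-2\delta\Lambda\qquad\text{for all }H\in[L,U].$$

Both procedures are deterministic and are given in Appendix B.

> **Algorithm 1: Maximization inside one feasible box**
>
> 1. Set $r_0=L_0=U_0=0$.
> 2. For $t=1,\dots,N$:
>    - query $\nabla f(L_{t-1})$ and $\nabla f(U_{t-1})$;
>    - choose $v_t$ by Lemma 5.1;
>    - compute $r_t,L_t,U_t$ by (4.2).
> 3. Return the point $y$ given by Lemma 5.2 for the box $[L_N,U_N]$.

### 5.2 Approximation bounds

**Theorem 5.3.** *For every $N\ge1000$, Algorithm 1 is jointly feasible, and*

$$f(y)\ge0.415\,\mathrm{OPT}-6\Lambda/N.$$

*It uses at most $2N+2d(1+\lceil\log_2N\rceil)$ gradient queries and $N^3$ linear maximizations.*

*Proof.* Both paths are nondecreasing, and $L\le U$ by Lemma 4.1. Every query and the output therefore lie in $[0,U]$. Since $U\le\delta\sum_tv_t\in\mathcal K$, the algorithm is jointly feasible.

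Apply Theorem 4.5 with an optimal $o$. Lemma 5.1 bounds its linear terms by $2\delta\Lambda$ in total, and Lemma 5.2 loses a further $2\delta\Lambda$. ∎

Since $\Lambda\le\sqrt d\,B$, this proves (1.1). The additive term can be removed by contracting toward an interior point, as Aggarwal and Du (2026) do for their algorithm.

**Corollary 5.4.** *For every $\varepsilon\in(0,1)$, a deterministic, jointly feasible algorithm attains $(0.415-\varepsilon)\mathrm{OPT}$ with $O(d^2/\varepsilon^2)$ gradient queries and $\mathrm{poly}(d,1/\varepsilon)$ linear maximizations.*

*Proof.* Let $\xi=\varepsilon/8$ and $z=c/d$. The point $z$ is the average of the feasible points $c_ie_i$, so $z\in\mathcal K$. The map $T(x)=\xi z+(1-2\xi)x$ is increasing and sends both $\mathcal K$ and the cube into themselves. Run Algorithm 1 on the nonnegative DR-submodular function $f\circ T$ and return $T(y)$. All queries to $f$ and the output lie below $T(U)\in\mathcal K$.

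For $x\in\mathcal K$, coordinate $i$ of $T(x)$ lies in $[\xi c_i/d,\,1-\xi]$. Apply (3.1) to the points obtained by moving that coordinate to $0$ and to $1$. Since $f\ge0$, this gives $c_i|\partial_if(T(x))|\le d\,\mathrm{OPT}/\xi$. Hence $f\circ T$ has $\Lambda\le d^2\,\mathrm{OPT}/\xi$.

Let $o$ be optimal for $f$ and put $o'=(\xi z)\oplus o$. Lemma 3.1 gives $f(o')\ge(1-\xi)\mathrm{OPT}$. Since $(1-2\xi)o'\le T(o)\le o'$, we can write $T(o)=(1-2\xi)o'+2\xi o''$ with $0\le o''\le o'$. Concavity gives $f(T(o))\ge(1-3\xi)\mathrm{OPT}$.

With $N=\max\{1000,\lceil d^2/\xi^2\rceil\}$, Theorem 5.3 gives value at least $[0.415(1-3\xi)-6\xi]\,\mathrm{OPT}\ge(0.415-\varepsilon)\mathrm{OPT}$. ∎

### 5.3 Limits

Searching the box bought by measured continuous greedy does not improve on $1/e$.

**Example 5.5.** Let $g(s)=-(1-s)\ln(1-s)$ for $s\le1-1/e$, and $g(s)=1/e$ for larger $s$. Take $\mathcal K=\{x\in[0,1]^3:x_2+x_3\le1\}$ and

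$$f(x)=x_3(1-x_1)+(1-x_3)g(x_2)+\varepsilon(x_1+x_2).$$

This function is nonnegative and DR-submodular, because $g$ is nonnegative, concave and nondecreasing. At $x=(s,s,0)$ with $s\le1-1/e$,

$$(\mathbf 1-x)\odot\nabla f(x)=\bigl(1-s-g(s)\bigr)(0,1,1)+\varepsilon(1-s)(1,1,0).$$

The unique greedy direction is $(1,1,0)$, so measured continuous greedy never buys the third coordinate. Every point of its box has value at most $1/e+2\varepsilon$, while $f(0,0,1)=1$.

The next bound does not depend on the number of queries.

**Proposition 5.6.** *No deterministic jointly feasible algorithm has a coefficient above $1/2$. This holds for $\mathcal K=\{x\ge0:x_1+x_2\le1\}$, even if queries also return function values.*

*Proof.* Treat the output as a final query, and run the algorithm on $f_0(x)=x_1(1-x_2)+x_2(1-x_1)$. This function has optimum $1$ and is at most $1/2$ on $[0,\frac12]^2$. If every query lies in that square, we are done. Otherwise assume by symmetry that the first query outside it has $x_1>\frac12$.

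Let $g$ be continuously differentiable, concave and nondecreasing, with $g(s)=s$ for $s\le\frac12$ and $g\le\frac12+\varepsilon$. The function

$$f_1(x)=g(x_1)(1-x_2)+x_2(1-x_1)$$

is nonnegative and DR-submodular, and it gives the same answers to all earlier queries. On $f_1$ the algorithm therefore makes the same query with $x_1>\frac12$. Joint feasibility then forces $x_2<\frac12$ in its output.

The function $f_1$ is affine in $x_2$. It is at most $\frac12+\varepsilon$ at $x_2=0$, and at most $\frac12$ at $x_2=\frac12$ because $g(s)\le s$. The output thus has value at most $\frac12+\varepsilon$, while $f_1(0,1)=1$. ∎

## 6 Conclusion

An algorithm that must pay for all its experiments out of the budget of its final solution can still attain coefficient $0.415$. This improves $1/e$ for jointly feasible queries and the published offline coefficient $0.4013$ for individually feasible ones. With polynomially many queries, the optimal jointly feasible coefficient lies between $0.415$ and $\chi\le0.4705$. We do not know whether it is strictly below the optimum for individually feasible queries. We also leave open what can be achieved when purchased resources cannot be left idle, so that the queries must form one increasing path.

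## Appendix A. Proof of Lemma 4.2

Put $\eta=1-\theta=0.173321\ldots$ and $\gamma=9e/32=0.764516\ldots$. For real $\sigma$ define

$$G(\sigma)=\max_{0\le v\le\theta}\bigl[\gamma w(v)-\sigma(\theta-v)\bigr]-\eta(1-\sigma).$$

The function $G$ is convex, being a maximum of affine functions.

**Lemma A.1.** *For every $s\in[0,1]$, $\int_0^sG(\sigma)\,d\sigma\le0.0008$.*

*Proof.* We first show that $w$ is concave. With $z=9-7v$, differentiation gives

$$z^3w''(v)=16e^{-v}\,(126v-36+vz^2)-882.$$

On $[0,1]$ we have $vz^2\le108/7<36$ and $ve^{-v}\le1/e$. The right side is therefore at most $2016/e-882<0$.

It follows that for $\sigma=-\gamma w'(v)$, the maximum defining $G(\sigma)$ is attained at $v$. Using

$$w'=\psi+v\psi',\qquad \psi'(v)=\frac{16e^{-v}(7v-2)-49}{(9-7v)^2},\tag{A.1}$$

we obtain the following values, each to within $2\cdot10^{-5}$.

| $v$ | $w(v)$ | $w'(v)$ | $\sigma$ | $G(\sigma)$ |
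|---|---|---|---|---|
| $0.47$ | $0.24694$ | $0.00501$ | $-0.00383$ | $0.01617$ |
| $0.52$ | $0.24373$ | $-0.13581$ | $0.10383$ | $-0.00083$ |
| $0.65$ | $0.19759$ | $-0.60526$ | $0.46273$ | $-0.02381$ |
| $0.78$ | $0.07370$ | $-1.37585$ | $1.05186$ | $0.01624$ |

Bounding $G$ by the chords between consecutive rows gives

$$G(0)\le0.016,\qquad G(0.1)\le0,\qquad G(0.5)\le-0.02,\qquad G(1)\le0.02.$$

By convexity, $G$ lies below the piecewise linear function through these four bounds. That function has integral $0.0008$ on $[0,0.1]$, where it is nonnegative. It is nonpositive on $[0.1,0.5]$, and its integral over $[0.5,s]$ is nonpositive for every $s\in[0.5,1]$. ∎

*Proof of Lemma 4.2.* Fix a coordinate and omit its index. Let $Y_t=\delta\sum_{s\le t}(1-v_s)$, the amount by which the coordinate lags behind the full purchase rate.

*Step 1: lag improves the upper-path term.* We have $1-\delta v_s\ge(1-\delta)\bigl(1+\delta(1-v_s)\bigr)$, and hence $1-U_t\ge(1-\delta)^t(1+Y_t)$. Since $(1-\delta)^{N-1}\ge1/e$, $Y_0=0$ and $Y_N\le1$,

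$$\delta\sum_{t=1}^N\omega_t(1-U_{t-1})\ \ge\ \frac1e\Bigl(1-\delta+\delta\sum_{t=1}^NY_t\Bigr).\tag{A.2}$$

*Step 2: growth on the lower path forces lag.* Let $E=\{t:\hat v_t<\theta\}$, listed in decreasing order as $t_1>\dots>t_m$. Put $q_t=\theta-\hat v_t$, which vanishes outside $E$.

If $t\in E$, then $r_t=0$, so $\sum_{s\le t}v_s=\sum_{s\le t}\hat v_s$. Therefore

$$Y_t=\delta\Bigl(\eta t+\sum_{s\le t}q_s\Bigr)\qquad(t\in E).$$

Every $s\in E$ has $v_s\le\hat v_s<\theta$, so

$$Y_t\ge\delta\eta\,\bigl|\{s\in E:s\le t\}\bigr|\qquad(t\notin E).$$

Sum these relations over $t$. The term $\delta q_{t_j}$ occurs $j$ times. The term $\delta\eta$ occurs once for each pair $s\le t$ with $s\in E$ or $t\in E$. The number of such pairs is

$$\binom{N+1}2-\binom{N-m+1}2=\sum_{j=1}^m(N-j+1).$$

With $\sigma_j=(j-\frac12)\delta$, we obtain

$$\delta\sum_{t=1}^NY_t\ \ge\ \delta\sum_{j=1}^m\bigl[\eta(1-\sigma_j)+\sigma_jq_{t_j}\bigr].\tag{A.3}$$

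*Step 3: combining the two.* By (4.3) and $w(\theta)=0$, we have $L\le\delta\sum_jw(\hat v_{t_j})$. Together with (A.3), this gives

$$\gamma L-\delta\sum_tY_t\ \le\ \delta\sum_{j=1}^mG(\sigma_j)\ \le\ \int_0^{m\delta}G(\sigma)\,d\sigma\ \le\ 0.0008.$$

The middle inequality holds because the midpoint rule underestimates the integral of a convex function. By (A.2) and $9=32\gamma/e$, the left side of Lemma 4.2 is at least

$$\frac1{50}\Bigl[9+\frac{32}e\Bigl(1-\delta+\delta\sum_tY_t-\gamma L\Bigr)\Bigr]\ \ge\ \frac{9+0.9982\cdot32/e}{50}\ >\ 0.415,$$

where we used $\delta\le0.001$. ∎

## Appendix B. Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Coordinate $i$ of $W_t(v)$ depends only on $v_i$, so $W_t$ is the gradient of

$$\Psi(v)=\sum_i\int_0^{v_i}W_{t,i}(s)\,ds.$$

Since $0\le\psi\le1$, we have $\Psi(0)=0$ and $\Psi\le\Lambda$ on $\mathcal K$. On $[0,\theta]$ the numerator in (A.1) lies in $[-81,0]$ and $9-7v>3$. Hence $\psi$ is $9$-Lipschitz, and $W_{t,i}$ has Lipschitz constant at most $2|\partial_if(L_{t-1})|$.

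Run Frank–Wolfe on $\Psi$ from $z_0=0$. That is, choose $u_j\in\arg\max_{u\in\mathcal K}\langle W_t(z_j),u\rangle$ and set

$$g_j=\langle W_t(z_j),u_j-z_j\rangle,\qquad z_{j+1}=z_j+\delta(u_j-z_j).$$

Because $|u_{j,i}-z_{j,i}|\le c_i\le1$, the Lipschitz bound gives

$$\Psi(z_{j+1})\ge\Psi(z_j)+\delta g_j-\delta^2\Lambda.$$

Summing over $0\le j<N^2$ gives $N\min_jg_j\le2\Lambda$. Take as $v_t$ an iterate $z_j$ with the smallest $g_j$. ∎

*Proof of Lemma 5.2.* Keep points $x^-\le x^+$, initially $L$ and $U$, and process the coordinates in order. For the analysis, keep a third point $h$, initially $H$. Processing coordinate $i$ sets it to $L_i+s(U_i-L_i)$ in all three points, for some $s\in[0,1]$. Thus $x^-\le h\le x^+$ throughout, and all three points end at the output $y$.

Let $A^-(s)$, $A(s)$ and $A^+(s)$ be the derivatives with respect to $s$ of the resulting values of $f$ at $x^-$, $h$ and $x^+$. They are continuous and nonincreasing, and $A^-\ge A\ge A^+$. We choose an ideal value $s^*$, independent of $H$, that does not decrease

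$$\Phi=f(x^-)+8f(h)+16f(x^+).$$

If $A^-(0)\le0$, take $s^*=0$. Otherwise, if $A^+(1)\ge0$, take $s^*=1$. In these cases all three derivatives have the appropriate sign on $[0,1]$, so none of the three values decreases.

In the remaining case, $(1-s)A^-(s)+sA^+(s)$ is positive at $0$ and negative at $1$. Let $s^*\in(0,1)$ be any zero. Since $A^-\ge A^+$,

$$\lambda:=(1-s^*)A^-(s^*)=-s^*A^+(s^*)\ge0.$$

Put $\rho=s^*/(1-s^*)$. Concavity in coordinate $i$ gives three bounds:

- $f(x^-)$ increases by at least $s^*A^-(s^*)=\lambda\rho$.
- $f(x^+)$ increases by at least $-(1-s^*)A^+(s^*)=\lambda/\rho$.
- $f(h)$ decreases by at most $\max\{(1-s^*)A(s^*),\,-s^*A(s^*)\}\le\lambda$.

Hence $\Phi$ changes by at least $\lambda(\rho-8+16/\rho)\ge0$.

The two endpoint tests take two queries. In the remaining case, $\lceil\log_2N\rceil$ bisection steps with two queries each find $s$ within $\delta$ of a zero $s^*$. On $[0,U]$ we have $|\partial_if|\le m_i:=|\partial_if(0)|+|\partial_if(U)|$. Using $s$ in place of $s^*$ therefore lowers $\Phi$ by at most $25\delta c_im_i$. Since $\sum_ic_im_i\le2\Lambda$, at the end

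$$25f(y)\ge f(L)+8f(H)+16f(U)-50\delta\Lambda.\qquad\blacksquare$$

## References

- V. Aggarwal and D. Du (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- V. Aggarwal and Y. Lu (2026a). Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145.
- V. Aggarwal and Y. Lu (2026b). Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- A. Bian, K. Levy, A. Krause and J. Buhmann (2017). Continuous DR-submodular maximization: structure and algorithms. NeurIPS.
- N. Buchbinder and M. Feldman (2019). Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*.
- N. Buchbinder and M. Feldman (2024). Constrained submodular maximization via new bounds for DR-submodular functions. STOC.
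- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz (2014). Submodular maximization with cardinality constraints. SODA.
- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*.
- S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang (2026). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
- A. Ene and H. L. Nguyen (2016). Constrained submodular maximization: beyond $1/e$. FOCS.
- U. Feige, V. Mirrokni and J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*.
- M. Feldman, J. Naor and R. Schwartz (2011). A unified continuous greedy algorithm for submodular maximization. FOCS.
- A. Gupta and V. Nagarajan (2013). A stochastic probing problem with applications. IPCO.
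- L. Mualem and M. Feldman (2022). Using partial monotonicity in submodular maximization. NeurIPS.
- R. Niazadeh, T. Roughgarden and J. R. Wang (2020). Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *Journal of Machine Learning Research*.
- M. Pedramfar and V. Aggarwal (2026). The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
- B. Qi (2022). On maximizing sums of non-monotone submodular and linear functions. ISAAC.
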